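# Detecting Malicious Ratings When Almost All Ratings Are Malicious

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang, Gao, Tao and Zhou modeled attacks on a recommender system as sparse corruptions of a low-rank matrix. They observed that a malicious rating reveals the direction in which it was moved, but their guarantees do not exploit this. We show that directions remove the need for sparsity. Consider an $n\times n$ rating matrix of rank $r$ that satisfies their incoherence condition with parameter $\mu$. One convex program recovers it exactly from $O(\mu rn\log n)$ random honest ratings at unknown positions, even if an adaptive adversary pushes every other rating by any amount. This is the order required for matrix completion without attacks. Mixed push and nuke attacks are covered when their positions are random and a majority of ratings keep the correct sign. Under noise bounded by $\eta$, the mean absolute error is $O(\eta)$. With $d$ honest ratings per user, a refinement detects every attack larger than $\eta(2\mu r)^{O(\log n/\log d)}$ with no false alarm. We prove that this exponent is optimal up to a constant factor.

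## 1 Introduction

A seller who buys ratings for a product wants them to be higher than the truth, and one who attacks a competitor wants them to be lower. When many sellers act independently, the affected profiles need not resemble each other. Pang et al. (2016) called such attacks *unorganized*. They wrote the observed ratings as $M=X+Y+Z$, where $X$ has low rank, $Y$ contains the attacks and $Z$ is small noise.

Their formulation adds one observation to robust PCA. A push attack ends at a positive score and a nuke attack ends at a negative score, so $M_{ij}Y_{ij}>0$ on attacked entries. They therefore reward $\langle M,Y\rangle$ in the objective, and report large gains in experiments. Their recovery theorems, however, treat this term as a perturbation and assume that only a small fraction of ratings is attacked. This leaves open how much the direction of an attack is worth.

In this paper, we prove that an attack of known direction costs no more than a missing rating, up to a constant factor. The fraction of honest ratings can be as small as $O(\mu r\log n/n)$. The attackers may see the honest ratings, coordinate, and plant other low-rank matrices that agree with far more of the data than $X$ does.

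We first give a convex program that attains this rate (Theorem 1). It also tolerates the optimal number of attacks in the wrong direction. We then separate attacks from noise entry by entry (Theorem 2), through a refinement that bounds each column from both sides with a primal and a dual solution. Finally, we prove lower bounds for both results (Theorems 3 and 4). No bound depends on the singular values of $X$ or on the size of the largest attack.

Section 2 reviews earlier work, and Section 3 defines the attack models. Section 4 gives the algorithm, Section 5 states the guarantees, and Section 6 concludes. The paper is theoretical, and all proofs are in the appendix.

## 2 Related Work

Without attacks, matrix completion needs order $\mu rn\log n$ random entries (Candès and Tao, 2010). Hariri (2026) and Yan et al. (2026) showed that nuclear norm minimization attains this order. In those results every observed entry is known to be honest.

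Robust PCA and robust completion allow errors of arbitrary sign on a minority of the observed entries (Candès et al., 2011; Chen et al., 2013; Cherapanamjeri et al., 2017; Klopp et al., 2017). Guarantees for a corrupted majority use symmetry. Ganesh et al. (2010) allow any constant fraction of errors with random signs. If entries are observed with probability $p$, and are observed and honest with probability $q$, Chen et al. (2013, Theorem 2) require random signs and $q^2/p\gtrsim\mu r\log^6n/n$. For independent symmetric noise, d'Orsi et al. (2021) show that an inlier fraction of order $\sqrt{r/n}$ is the threshold for approximate recovery. At $p=1$, these results need an honest fraction of at least $n^{-1/2}$, and none covers a majority of errors in one direction.

One-sided errors are familiar in graph problems. Feige and Kilian (2001) study semirandom independent sets and colorings, and Ames and Vavasis (2011) find planted bicliques with the nuclear norm. Our results treat general real low-rank matrices, with noise.

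Our loss is a quantile loss (Koenker and Bassett, 1978) at an extreme quantile. Maximizing a linear functional subject to one-sided measurements is the idea behind anchored regression and PhaseMax (Bahmani and Romberg, 2017; Goldstein and Studer, 2018). Symmetrization and contraction are standard in noisy completion (Negahban and Wainwright, 2012). We apply them to a norm that combines the $\ell_1$ error with the nuclear norm outside the tangent space.

## 3 The Formulation

### 3.1 Notations

All matrices are $n\times n$ unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. Inequalities, absolute values, positive parts $t_+$ and the product $\circ$ act entrywise. The $j$th column of $W$ is $W_j$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $1_K$ is the indicator matrix of a set $K$. We put $\operatorname{sgn}(0)=1$. The letters $C,C'$ denote absolute constants.

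### 3.2 Problem Formulation

Fix $X$ of rank $r$, with singular vector matrices $U,V\in\mathbb R^{n\times r}$. We assume, for some $1\le w\le k$,

$$\max_i\|U^\top e_i\|^2\le \frac kn,\qquad \max_j\|V^\top e_j\|^2\le \frac kn,\qquad \|UV^\top\|_\infty\le\frac wn. \tag{1}$$

The condition of Pang et al. is the case $k=w^2=\mu r$. The first two inequalities always imply the third with $w=k$.

The detector sees $M=X+Y+Z$ on a set $\Omega$, where $\|Z\|_\infty\le\eta$. Gaussian noise of variance $\sigma^2$ meets this bound with high probability for $\eta=O(\sigma\sqrt{\log n})$. We consider two models.

**Model I (known directions).** A sign matrix $\bar S$ is fixed and known. For example, $\bar S=J$ describes push attacks. An unknown set $H$ contains each entry independently with probability $q$. After seeing $X$ and $H$, the adversary chooses $Z$, a set $\Omega_0\supseteq H$, and any $Y$ with $Y=0$ on $H$ and $\bar S\circ Y\ge0$. We set $\kappa=1$.

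**Model II (directions read from the ratings).** Fix $Z$, and let $\bar S=\operatorname{sgn}(X+Z)$, which is unknown. Each entry is independently assigned one of four states:

- *missing*;
- *honest*, meaning $Y_{ij}=0$;
- *exaggerated*, meaning $\bar S_{ij}Y_{ij}>0$;
- *reversed*, meaning $\bar S_{ij}M_{ij}<0$.

The last two states describe exactly the attacks with $M_{ij}Y_{ij}>0$. The probabilities may depend on the entry, on $X$ and on $Z$, provided that

$$\Pr(\text{not missing})\le p,\qquad \Pr(\text{honest})\ge q,$$
$$\Pr(\text{honest or exaggerated})-\Pr(\text{reversed})\ge p/\kappa .$$

The adversary sees all states and then chooses the values of the attacks. Let $\Omega_0$ be the set of entries that are not missing. Independent thinning of the honest entries gives a set $H$ that contains each entry with probability exactly $q$.

**Unrestricted attacks.** In both models, the adversary finally chooses a set $B$ with at most $b$ entries in each row and column, where $b$ is an integer. It resets $Y$ arbitrarily on $B$, which may meet $H$. The observed set is $\Omega=\Omega_0\cup B$.

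The detector knows $k,w,q,b,\eta$, and also $p,\kappa$ in Model II. It forms

$$S=A=\bar S\quad\text{(Model I)},\qquad\quad S=\operatorname{sgn}(M),\ \ A=\frac\kappa p\,1_\Omega\circ S\quad\text{(Model II)}.$$

In both cases,

$$S\circ Y\ge0\ \text{ on }\Omega\setminus B,\qquad S=\bar S\ \text{ and }\ Y=0\ \text{ on }H\setminus B. \tag{2}$$

We write $d=qn$ for the expected number of entries of $H$ in a row.

## 4 The Proposed Approach

Put $\lambda=4w/n$ and $\tau=2\kappa/q$. For a candidate column $v$ and a tolerance vector $x\ge0$, define

$$\Phi_j(v;x)=-\langle A_j,v\rangle+\tau\sum_{i:(i,j)\in\Omega}\big(S_{ij}(v_i-M_{ij})-x_i\big)_+ .$$

We first solve

$$\min_W\ \|W\|_*+\lambda\sum_j\Phi_j(W_j;\eta\mathbf 1). \tag{3}$$

To compare this with Pang et al., take Model II with $\eta=0$, and put $Y'=1_\Omega\circ(M-W)$. Up to an additive constant, the sum in (3) is

$$\frac\kappa q\Big(\|Y'\|_1-\big(1-\tfrac qp\big)\langle\operatorname{sgn}(M),Y'\rangle\Big).$$

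Thus we apply their reward to the signs of the ratings. When honest ratings are rare, the reward almost cancels the $\ell_1$ penalty.

Program (3) controls the average error, whereas detection needs control of every entry. To pass from one to the other, let $\|\cdot\|_{(\rho)}$ be the norm on $\mathbb R^n$ with unit ball

$$\{x:\ \|x\|_1\le n,\ \ \|(|x|-\mathbf 1)_+\|_2\le\rho\}.$$

This norm is monotone in $|x|$ and satisfies

$$\|\mathbf 1\|_{(\rho)}=1,\qquad \|x\|_{(\rho)}\ge\|x\|_{(n)}=\frac{\|x\|_1}n,\qquad \|x\|_\infty\le2\|x\|_{(\rho)}\ \text{ if }\rho\le1. \tag{4}$$

Put $\delta=d^{-1/3}+b/d$. Call a matrix $N\ge0$ *spread* if its row and column sums are at most $6\kappa n$, and $N\le2\kappa J+E$ for some $E$ with $\|E\|\le2\kappa\delta n$. Let $\mathcal A=\{\alpha\in\mathbb R^n:\|\alpha\|_\infty\le k/n\}$.

Given an estimate $P$, we seek new columns of the form $P\alpha_j$. Define the concave dual function

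$$\Psi_j(N)=\min_{\alpha\in\mathcal A}\langle N_j\circ S_j-A_j,P\alpha\rangle-\langle N_j\circ S_j,M_j\rangle .$$

The minimum equals $-\frac kn\|P^\top(N_j\circ S_j-A_j)\|_1$. For parameters $\theta$ and $\rho$, the refinement step is

$$\begin{aligned}\min_{\alpha_1,\dots,\alpha_n,\,x,\,N,\,g}\ &\|g\|_{(\delta\rho)}\\ \text{s.t.}\quad&\alpha_j\in\mathcal A,\qquad x\ge0,\qquad\|x\|_{(\rho)}\le2\theta,\\ &N\text{ is spread},\qquad N\le\tau1_\Omega,\\ &\Phi_j(P\alpha_j;x)-\Psi_j(N)\le ng_j\quad\text{for all }j.\end{aligned} \tag{5}$$

Both (3) and (5) are semidefinite programs of polynomial size. As usual, we analyze their exact minimizers.

> **Algorithm 1: Directional attack detection**
>
> **Input:** $M$ on $\Omega$, the matrices $S,A$, and the model parameters.
>
> **Output:** an estimate $\widehat X$ and a set of flagged ratings.
>
> **Initialize:** $L=\lceil\log n/\log(1/\delta)\rceil$, $\ \Delta=(200\kappa k)^{L+2}\eta$, $\ \theta=48\kappa k\eta$, $\ \rho=n$.
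>
> 1. Let $P$ be a solution of (3).
> 2. Repeat $L+1$ times:
>    - solve (5) and replace $P$ by $[P\alpha_1,\dots,P\alpha_n]$;
>    - transpose $P$ and the data;
>    - set $\theta\leftarrow200\kappa k\theta$ and $\rho\leftarrow\delta\rho$.
> 3. Let $\widehat X$ be $P$ in the original orientation.
> 4. Flag $(i,j)\in\Omega$ if $|M_{ij}-\widehat X_{ij}|>\Delta$.

## 5 Theoretical Analysis

We use two published tools besides the Bernstein and Chernoff inequalities.

**Lemma 1** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). *Let $R$ have independent centered entries, bounded by $a$ in absolute value and with variances at most $v$. Then, for $t\ge0$,*
$$\Pr\big(\|R\|\ge C\sqrt{nv}+t\big)\le2n\exp\big(-t^2/(Ca^2)\big).$$

**Lemma 2** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $h_a$ be finitely many independent bounded variables, and let $\xi_a$ be independent uniform signs, independent of the $h_a$. Let each $\varphi_a$ be 1-Lipschitz with $\varphi_a(0)=0$. For a bounded set $K$ and $m\ge1$,*
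$$\Big\|\sup_{t\in K}\Big|\sum_a\big(\varphi_a(h_at_a)-\mathbb E\varphi_a(h_at_a)\big)\Big|\Big\|_{L^m}\le4\Big\|\sup_{t\in K}\Big|\sum_a\xi_ah_at_a\Big|\Big\|_{L^m}.$$

Our first result is the recovery guarantee.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In Model I or II, suppose that $X$ satisfies (1) and*
$$d\ge C_0\kappa^2(k\log n+w^2),\qquad b\le\frac d{100\kappa k}. \tag{6}$$
*With probability at least $1-n^{-10}$, simultaneously for all choices of the adversary, program (3) has a solution, and every solution $W$ satisfies*
$$\frac1{n^2}\|W-X\|_1\le48\kappa\eta .$$
*In particular, $X$ is the unique solution when $\eta=0$.*

Under the incoherence condition of Pang et al., and for bounded $\kappa$, the first requirement in (6) is $q\gtrsim\mu r\log n/n$. On the same event, we can identify the attacks themselves.

**Theorem 2.** *Under the assumptions and on the event of Theorem 1, Algorithm 1 returns $\widehat X$ with $\|\widehat X-X\|_\infty\le\Delta/2$. It flags every observed rating with $|Y_{ij}|>2\Delta$ and no rating with $Y_{ij}=0$.*

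If $b=0$, then $L=\lceil3\log n/\log d\rceil$. For $d\ge n^c$ with fixed $c>0$, the detection threshold is therefore $\eta\cdot\mathrm{poly}(\kappa k)$, with no further dependence on $n$.

The next theorem shows that both parts of (6) have the optimal order when $w^2\le k$ and $\kappa$ is bounded.

**Theorem 3.** *Let $k$ divide $n$. Consider Model I with $\bar S=J$ and $\eta=0$, over all matrices satisfying (1) with $w=\sqrt k$.*

1. *If $q\le1/2$ and $d\le(k\log n)/4$, every estimator has worst-case probability of exact recovery at most $e^{-\sqrt n/2}$, even without attacks.*
2. *If $b\ge2d/k$, this probability is at most $3/4$.*

*In Model II, exact recovery can be impossible if half of the ratings are reversed.*

The growth of $\Delta$ with $\log n/\log d$ is also necessary.

**Theorem 4.** *Let $n$ be sufficiently large, $\log^4n\le r\le d\le n^{1/3}$ and $\eta>0$. Put*
$$\epsilon=\frac\eta3\,r^{\log n/(9\log d)}.$$
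*Consider Model I with $\bar S=J$ and $b=0$. For every detector, there are an adversary and a rank-$r$ matrix satisfying (1) with $k=w=4r$ for which the following holds. With probability greater than $1/3$, the detector misses an attack of size at least $\epsilon$ or flags an unattacked rating.*

For this class, with $r\ge\log^4n$ and $Cr^2\le d\le n^{1/3}$, Theorems 2 and 4 show that the smallest reliably detectable attack has size
$$\eta\,r^{\Theta(\log n/\log d)}.$$

**Remark.** The term $w^2$ in (6) reflects a computational barrier, by an argument of Chen (2015). Let $X$ be the indicator of an $m\times m$ block, so that $k=w=n/m$. Take $q=1/2$ and push every entry outside $H$ to $1$. Then $M$ is a random bipartite graph with a planted biclique, which Theorem 1 recovers for $m\ge C\sqrt n$. An efficient method with $w^{2-c}$ in place of $w^2$ would recover planted bicliques polynomially smaller than $\sqrt n$. This is conjectured to be impossible.

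## 6 Conclusion

The direction of an attack can replace the assumption that attacks are rare. Recovery then needs only as many honest ratings as matrix completion, and attacks can be detected down to a threshold whose exponent has the optimal order.

Our models require a random set of honest ratings, so they do not cover profiles that are entirely fabricated. Theorem 4 uses worst-case bounded noise. We leave open whether independent Gaussian noise permits a smaller detection threshold against the same attackers.

# Supplementary Material (Appendix)

## A Recovery Guarantee

Let $P_{T^\perp}D=(I-UU^\top)D(I-VV^\top)$ and $P_TD=D-P_{T^\perp}D$. Define

$$\nu(D)=\|D\|_1+\lambda^{-1}\|P_{T^\perp}D\|_*,\qquad \nu^*(E)=\max\{\|P_TE\|_\infty,\ \lambda\|E\|\}.$$

Since $\langle E,D\rangle=\langle P_TE,D\rangle+\langle E,P_{T^\perp}D\rangle$, we have

$$|\langle E,D\rangle|\le\nu^*(E)\,\nu(D). \tag{7}$$

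Let $A^0$ be the matrix $A$ before the attacks on $B$. It is constant in Model I and depends only on the states in Model II. In both models, $\mathbb EA^0=\Gamma\circ\bar S$ with $1\le\Gamma_{ij}\le\kappa$. Also $|A-A^0|\le\tau1_B$, where in Model II we use $q\le p$.

**Lemma 3.** *Under (6), the following hold with probability at least $1-n^{-10}$.*

*(a) $\nu^*(A^0-\Gamma\circ\bar S)\le1/8$.*

*(b) For every $D$,*
$$\|(\bar S\circ D)_+\|_1\le\frac1q\|1_H\circ(\bar S\circ D)_+\|_1+\frac{\nu(D)}{16\kappa}.$$

*(c) For every choice of the adversary, $|A|$ and $Q:=\tau1_{H\cup B}$ are spread.*

*Proof.* Put $m=\lceil12\log n\rceil$. Let $R$ have independent centered entries with $|R_{ij}|\le2/q$ and $\mathbb ER_{ij}^2\le1/q$. Integrating Lemma 1 and using $d\ge\log n$ gives

$$\big\|\,\|R\|\,\big\|_{L^m}\le C\big(\sqrt{n/q}+\sqrt m/q\big)\le C'n/\sqrt d. \tag{8}$$

By (1), $\|P_T(e_ie_j^\top)\|_F^2\le2k/n$ for all $i,j$. Cauchy–Schwarz then gives $\|P_T(e_ie_j^\top)\|_\infty\le2k/n$. Thus $(P_TR)_{ij}=\langle R,P_T(e_ie_j^\top)\rangle$ is a sum of independent centered terms bounded by $4k/d$, with total variance at most $2k/d$.

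By Bernstein's inequality, its $L^m$ norm is at most $C(\sqrt{km/d}+km/d)$. Taking the maximum over all entries costs a factor $n^{2/m}\le2$. Together with (8) and $d\ge k\log n$, this gives

$$\|\nu^*(R)\|_{L^m}\le C\sqrt{(k\log n+w^2)/d}\le\frac C{\kappa\sqrt{C_0}}. \tag{9}$$

A random variable exceeds $e$ times its $L^m$ norm with probability at most $n^{-12}$. For large $C_0$, (a) therefore follows from (9) with $R=(A^0-\mathbb EA^0)/\kappa$.

For (b), use Lemma 2 with $h_{ij}=(1_H)_{ij}/q$, $\varphi_{ij}(t)=(\bar S_{ij}t)_+$ and $K=\{D:\nu(D)\le1\}$. Here $\mathbb E\varphi_{ij}(h_{ij}D_{ij})=(\bar S_{ij}D_{ij})_+$. By (7), the right side of Lemma 2 is at most $4\|\nu^*(R)\|_{L^m}$ for $R_{ij}=\xi_{ij}h_{ij}$. Now apply (9).

For (c), inequality (8) gives $\|1_H/q-J\|\le nd^{-1/3}$. In Model II it also gives $\|1_{\Omega_0}-\mathbb E1_{\Omega_0}\|/p\le nd^{-1/3}$. By Chernoff's inequality, except with probability $n^{-12}$, each row and column has at most $2d$ entries of $H$ and, in Model II, at most $2pn$ entries of $\Omega_0$. Since $b\le d$, the required bounds on row and column sums follow. Moreover, $\|1_B\|\le b$ and

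$$Q\le2\kappa J+2\kappa\big(1_H/q-J+1_B/q\big).$$

In Model I we have $|A|=J$, and in Model II

$$|A|\le\kappa J+\frac\kappa p\big(1_{\Omega_0}-\mathbb E1_{\Omega_0}+1_B\big).$$

This proves (c). The total failure probability is at most $5n^{-12}\le n^{-10}$. ∎

The rest of Appendices A–C is deterministic on this event. Define a loss that involves only the entries of $H\cup B$ in its penalty:

$$G_j(v)=-\langle A_j,v\rangle+\sum_iQ_{ij}\big(S_{ij}(v_i-X_{ij}-Y_{ij})\big)_+,\qquad G(W)=\sum_jG_j(W_j).$$

For all $v$ and all $x\ge0$,

$$\Phi_j(X_j;\eta\mathbf 1)\le G_j(X_j),\qquad \Phi_j(v;x)\ge G_j(v)-\langle Q_j,x+\eta\mathbf 1\rangle. \tag{10}$$

For the first inequality, each positive part in $\Phi_j(X_j;\eta\mathbf 1)$ is at most $(-S_{ij}Y_{ij})_+$, which vanishes outside $B$ by (2). For the second, discard the terms outside $H\cup B$ and use $|Z_{ij}|\le\eta$. These two inequalities are the reason that the number of directional attacks does not matter.

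**Lemma 4.** *For every $D$,*
$$G(X+D)-G(X)\ge\frac12\|D\|_1-\frac1{2\lambda}\|P_{T^\perp}D\|_*.$$

*Proof.* By (2), an entry of $H\setminus B$ changes the penalty by $\tau(\bar S_{ij}D_{ij})_+$. An entry of $B$ changes it by at least $-\tau|D_{ij}|$. Adding back the terms of $H\cap B$ and replacing $A$ by $A^0$ each cost at most $\tau\|1_B\circ D\|_1$. Hence

$$G(X+D)-G(X)\ge-\langle A^0,D\rangle+\tau\|1_H\circ(\bar S\circ D)_+\|_1-3\tau\|1_B\circ D\|_1. \tag{11}$$

For the first term, Lemma 3(a) and $1\le\Gamma_{ij}\le\kappa$ give

$$-\langle A^0,D\rangle\ge\|D\|_1-2\kappa\|(\bar S\circ D)_+\|_1-\nu(D)/8.$$

For the second, Lemma 3(b) gives

$$\tau\|1_H\circ(\bar S\circ D)_+\|_1\ge2\kappa\|(\bar S\circ D)_+\|_1-\nu(D)/8.$$

For the third, let $E=1_B\circ\operatorname{sgn}(D)$, so that $\|E\|\le b$. By (1), the entries of $UU^\top E$, $EVV^\top$ and $UU^\top EVV^\top$ are bounded by $kb/n$ in absolute value. Since $w\le k$, we get $\nu^*(E)\le4kb/n$. By (7) and (6),

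$$3\tau\|1_B\circ D\|_1\le\frac{24\kappa kb}d\,\nu(D)\le\nu(D)/4.$$

Substituting the three bounds into (11) gives $\|D\|_1-\nu(D)/2$, as claimed. ∎

**Proof of Theorem 1.** Let $F$ be the objective of (3). The subgradient inequality for the nuclear norm gives

$$\|X+D\|_*-\|X\|_*\ge\langle UV^\top,D\rangle+\|P_{T^\perp}D\|_*\ge-\frac\lambda4\|D\|_1+\|P_{T^\perp}D\|_*.$$

Combine this with (10), Lemma 4 and $\|Q\|_1\le6\kappa n^2$. We obtain

$$F(X+D)-F(X)\ge\frac\lambda4\|D\|_1-12\lambda\kappa\eta n^2.$$

Thus $F$ is coercive, and every minimizer $X+D$ has $\|D\|_1\le48\kappa\eta n^2$. ∎

## B Optimality Condition

We next construct a multiplier that is feasible for (5).

**Lemma 5.** *For every $j$ and every $y$ in the column space of $U$,*
$$G_j(X_j+y)-G_j(X_j)\ge\|y\|_1/2. \tag{12}$$
*There is also a matrix $N^*$ with $0\le N^*\le Q$ such that, for every $j$,*
$$U^\top(N_j^*\circ S_j-A_j)=0,\qquad G_j(X_j)=-\langle N_j^*\circ S_j,X_j+Y_j\rangle. \tag{13}$$

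*Proof.* Apply Lemma 4 to $D=ye_j^\top$, for which $P_{T^\perp}D=0$. This gives (12).

Hence $X_j$ minimizes the finite convex function $G_j$ on the column space of $U$. Some subgradient at $X_j$ is therefore orthogonal to that space. It has the form $N_j^*\circ S_j-A_j$, where $0\le N^*_{ij}\le Q_{ij}$ and

$$-N_{ij}^*S_{ij}Y_{ij}=Q_{ij}(-S_{ij}Y_{ij})_+ .$$

It follows that $G_j(X_j)=-\langle A_j,X_j\rangle-\langle N_j^*\circ S_j,Y_j\rangle$. Orthogonality gives $\langle A_j,X_j\rangle=\langle N_j^*\circ S_j,X_j\rangle$, which completes (13). ∎

Lemmas 3 and 4 are invariant under transposition. So Lemma 5 and the lemmas below also hold for the transposed data.

## C Convergence Analysis

Multiplication by a spread matrix reduces the parameter $\rho$.

**Lemma 6.** *If $N$ is spread and $x\ge0$, then $\|N^\top x/n\|_{(\delta\rho)}\le8\kappa\|x\|_{(\rho)}$.*

*Proof.* Assume $\|x\|_{(\rho)}\le1$ and put $u=(x-\mathbf 1)_+$. Then $x\le\mathbf 1+u$, $\|u\|_1\le n$ and $\|u\|_2\le\rho$. Therefore

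$$\frac{N^\top x}n\le6\kappa\mathbf 1+\frac{(2\kappa J+E)^\top u}n\le8\kappa\mathbf 1+\frac{E^\top u}n.$$

The last vector has Euclidean norm at most $2\kappa\delta\rho$. Also $\|N^\top x/n\|_1\le6\kappa n$. ∎

For an estimate $P$, define its vector of row errors by $s_i(P)=\frac kn\sum_j|P_{ij}-X_{ij}|$.

**Lemma 7.** *Suppose $\theta\ge\eta$ and $\|s(P)\|_{(\rho)}\le\theta$. Let $P'=[P\alpha_1,\dots,P\alpha_n]$ come from a solution of (5). Then*
$$\Big\|\Big(\tfrac kn\|P'_j-X_j\|_1\Big)_j\Big\|_{(\delta\rho)}\le200\kappa k\theta.$$
*If $\rho\le1$, then also $\|P'-X\|_\infty\le400\kappa k\theta$.*

*Proof.* Write $s=s(P)$. For every $\alpha\in\mathcal A$,

$$|P\alpha-X\alpha|\le s. \tag{14}$$

By (1), the vector $\alpha_j^*=VV^\top e_j$ belongs to $\mathcal A$. It satisfies $X\alpha_j^*=X_j$.

*Step 1: the optimal value is small.* Take $\alpha_j=\alpha_j^*$, $x=s+\eta\mathbf 1$ and $N=N^*$. These choices are admissible, since $0\le N^*\le Q$ and $Q$ is spread. By (14) and (10),

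$$\Phi_j(P\alpha_j^*;x)\le\Phi_j(X_j;\eta\mathbf 1)+\langle|A_j|,s\rangle\le G_j(X_j)+\langle|A_j|,s\rangle.$$

By (13) and (14),

$$\Psi_j(N^*)\ge G_j(X_j)-\langle|A_j|,s\rangle-\langle N_j^*,s+\eta\mathbf 1\rangle.$$

We may therefore take $ng=2|A|^\top s+N^{*\top}(s+\eta\mathbf 1)$. By Lemma 6, the optimal value of (5) is at most $32\kappa\theta$. It is attained because $\alpha_j$, $x$ and $N$ range over compact sets.

*Step 2: a small value forces accuracy.* Now take any solution of (5). Evaluate the minimum defining $\Psi_j$ at $\alpha_j^*$. By (14),

$$\Psi_j(N)\le-\langle A_j,X_j\rangle-\langle N_j,S_j\circ Y_j\rangle+\langle|A_j|,s\rangle+\langle N_j,s+\eta\mathbf 1\rangle.$$

The first two terms on the right sum to at most $G_j(X_j)$, by (2) and $0\le N\le\tau1_\Omega$. On the other hand, (10) and (14) give

$$\Phi_j(P\alpha_j;x)\ge G_j(X\alpha_j)-\langle|A_j|,s\rangle-\langle Q_j,x+s+\eta\mathbf 1\rangle.$$

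Put $y_j=X\alpha_j-X_j$, which lies in the column space of $U$, and $t_j=\|y_j\|_1/n$. Subtract the two bounds and use (12). This gives

$$\frac t2\le g+\frac1n\Big(2|A|^\top s+N^\top(s+\eta\mathbf 1)+Q^\top(x+s+\eta\mathbf 1)\Big).$$

By Step 1 and Lemma 6,

$$\|t\|_{(\delta\rho)}\le2(32+16+16+32)\kappa\theta=192\kappa\theta.$$

By (14), $\|P'_j-X_j\|_1/n\le t_j+\theta$. This proves the first claim.

Finally, $y_j=UU^\top y_j$ and (1) give $\|y_j\|_\infty\le kt_j$. If $\rho\le1$, then (4) yields

$$|P'_{ij}-X_{ij}|\le kt_j+s_i\le384\kappa k\theta+2\theta\le400\kappa k\theta.\qquad∎$$

**Proof of Theorem 2.** Condition (6) ensures $\delta<1$. By Theorem 1 and (4), the solution of (3) satisfies $\|s(P)\|_{(n)}\le48\kappa k\eta$. So the hypothesis of Lemma 7 holds in the first round. Transposition turns column errors into row errors, so it holds in every later round by induction.

In the last round, $\rho=\delta^Ln\le1$ and $\theta=48\kappa k(200\kappa k)^L\eta$. Hence

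$$\|\widehat X-X\|_\infty\le400\kappa k\theta\le\Delta/2.$$

Since $\eta\le\Delta/2$, we have $|M_{ij}-\widehat X_{ij}-Y_{ij}|\le\Delta$ on $\Omega$. Both detection claims follow. ∎

## D Lower Bounds

**Proof of Theorem 3.** Let $X=uv^\top$, where $u$ is the indicator of the first $n/k$ rows and $v$ is uniform on $\{\pm1\}^n$. Then (1) holds with $w=\sqrt k$. Take $\Omega_0=H$.

For the first claim we use the coupon argument of Candès and Tao (2010). A column has no observation in the support of $u$ with probability
$$(1-q)^{n/k}\ge e^{-2d/k}\ge n^{-1/2}.$$
The signs of such columns remain independent and uniform given the data. The success probability is therefore at most $(1-n^{-1/2}/2)^n\le e^{-\sqrt n/2}$.

For the second claim, Markov's inequality shows that, with probability at least $1/2$, column 1 has at most $2d/k$ observations in the support of $u$. The adversary then resets all of them to zero, which hides $v_1$.

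For Model II, take $X=J$ or $X=-J$, and negate each entry independently with probability $1/2$. The data have the same law in both cases. ∎

**Proof of Theorem 4.** We construct a perturbation of $X$ that preserves its rank, is large at one entry and is small on $H$.

*Step 1: the graph.* View $H$ as a bipartite graph on rows and columns, rooted at column 1. Put $h=\lfloor\log n/(3\log d)\rfloor\ge1$. Call $H$ *good* if every vertex at depth at most $h$ has a unique shortest path to the root, and row 1 is not within distance $h+1$ of the root.

If the first property fails, there is a cycle joined to the root by a possibly empty path, with $m\le2h$ edges and $m$ vertices in total. The expected number of these is at most $\sum_{m\le2h}mn^{m-1}q^m\le4h^2n^{-1/3}$. The second property fails with probability at most $(h+1)d^{h+1}/n\le(h+1)n^{-1/3}$. So $H$ is good with probability $1-o(1)$.

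*Step 2: the matrix.* Give each vertex $v$ an independent standard Gaussian vector $z_v\in\mathbb R^r$. For a parameter $t>0$, put
$$X(z)_{ij}=\langle z_{\mathrm{row}\,i},z_{\mathrm{col}\,j}\rangle/t.$$
Since $\log^4n\le r\le n^{1/3}$, standard Gaussian tail bounds give the following with probability $1-o(1)$:

- $r/2\le\|z_v\|^2\le2r$ for all $v$;
- the $r\times r$ Gram matrices of both factors have smallest eigenvalue at least $n/2$;
- $|\langle z_u,z_v\rangle|/\|z_u\|^2\le C\sqrt{\log n/r}\le r^{-1/3}$ for all $u\ne v$.

Call such $z$ *good*. The first two properties imply that $X(z)$ has rank $r$ and satisfies (1) with $k=w=4r$.

*Step 3: the perturbation.* Let $H$ be good. For a vertex $v$ at depth $1,\dots,h$, let $\pi(v)$ be its parent. Let $\pi(\mathrm{root})$ be row 1, and put $c_{\mathrm{root}}=1$. For a vertex $v$ at depth $1,\dots,h$ with parent $u$, define

$$c_v=-c_u\frac{\langle z_v,z_{\pi(u)}\rangle}{\|z_{\pi(u)}\|^2}.$$

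Put $\dot z_v=c_vz_{\pi(v)}/\|z_{\pi(v)}\|^2$ at depths $0,\dots,h$, and $\dot z_v=0$ elsewhere. If $H$ is not good, put $\dot z=0$. For $u,v$ on opposite sides, let

$$D_{uv}=\langle\dot z_u,z_v\rangle+\langle z_u,\dot z_v\rangle.$$

Suppose that $H$ and $z$ are both good. Then $D_{11}=1$, and $|c_v|\le r^{-\ell/3}$ at depth $\ell$. By the recursion, $D$ vanishes on all edges between depths at most $h$. On an edge between depths $h$ and $h+1$,

$$|D_{uv}|\le r^{-(h+1)/3}\le\frac\eta{3\epsilon}.$$

On all remaining edges $D$ is zero.

Let $z'=z+2\epsilon t\dot z$. Then $X(z')-X(z)=2\epsilon D+O(t)$, uniformly over good $H$ and $z$. For small $t$, it follows that

$$|X(z')-X(z)|\le\eta\ \text{ on }H,\qquad X(z')_{11}-X(z)_{11}\ge\epsilon. \tag{15}$$

*Step 4: indistinguishability.* Suppose that some detector errs with probability at most $1/3$ for every admissible matrix and adversary. Let $f(z,H)$ be the probability that it flags $(1,1)$ when shown $X(z)$ on $H\cup\{(1,1)\}$. These data arise from the true matrix $X(z)$ with no noise and no attack. Hence

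$$\mathbb Ef(z,H)\le1/3+o(1).$$

When $H$ and $z$ are good, (15) lets an adversary with true matrix $X(z)$ display $X(z')$ instead. It uses admissible noise on $H$ and a push of size at least $\epsilon$ at $(1,1)\notin H$. Hence

$$\mathbb Ef(z',H)\ge2/3-o(1).$$

Both $o(1)$ terms are independent of $t$.

Now fix $n$ large and let $t\to0$. For each $H$, the field $\dot z$ is smooth wherever all $z_v\ne0$. On each compact subset of this domain, $z\mapsto z'$ is injective for small $t$ and tends to the identity in $C^1$. A change of variables shows that the law of $z'$ tends to the law of $z$ in total variation. There are finitely many $H$, so the difference between the two expectations tends to zero. This is a contradiction. ∎
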